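# Heterogeneous Data Migration with Cloning: The Asymptotic Approximation Ratio Is 2 unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data migration in a storage system whose disks differ in capability and whose data is replicated. Disk $v$ can take part in $c_v$ transfers per round. Each unit-size item is held by a set of source disks and must be copied to a set of destination disks. A destination may pass on a copy it has received, but no other disk may serve as an intermediary. The network is complete, and the goal is to minimize the number of rounds.

With one source and one destination per item, a $(1+o(1))$-approximation is known. For general source and destination sets, the best known ratio is $6.5+o(1)$, and it assumes that every $c_v=1$.

We give a deterministic polynomial time algorithm that uses $2\,OPT+O(OPT^{4/5}\log OPT)$ rounds for arbitrary $c_v$. The constant 2 cannot be lowered unless P = NP, even if all disks but one have $c_v=1$. When every $c_v=1$, we show that the best asymptotic ratio is still larger than 1 unless P = NP.

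## 1 Data Migration with Cloning

### 1.1 Introduction

When demand shifts or hardware is replaced, a storage system must move to a new data layout, and service suffers until the move is complete. Disks of different generations support different numbers of parallel transfers. Kari [7] models this by a *transfer constraint* $c_v$ for each disk $v$, and obtains schedules of $OPT+O(\sqrt{OPT})$ rounds when each item moves from one given disk to another.

Popular items, however, are replicated. Such an item can be read from several disks and may be wanted by many, and each new copy can be used to make further copies. This is called *cloning* [9].

As an example, take one item with one source and $n$ destinations. If every $c_v=1$, the number of copies at most doubles in a round, so about $\log_2 n$ rounds are needed. If one destination has $c_v\ge n$, two rounds suffice. When many items compete for the fast disks, a schedule must decide who sends to whom, which items leave their sources first, and how the fast disks are shared.

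We determine the best asymptotic approximation ratio for this problem, which is defined formally in Section 1.3. Section 2 gives the algorithm. All hidden constants are absolute, and inside $O(\cdot)$ a logarithm is taken to be at least 1.

**Theorem 1.** *For arbitrary source sets, destination sets and transfer constraints, a schedule with at most*
$$2\,OPT+O(OPT^{4/5}\log OPT)$$
*rounds can be computed in deterministic polynomial time. If every item has at most $R$ destinations, the bound $OPT+O((R\cdot OPT)^{2/3})$ can also be achieved.*

Section 3 proves two hardness results.

**Theorem 2.** *Let $\epsilon>0$. Unless P = NP, no polynomial time algorithm guarantees $(2-\epsilon)OPT+o(OPT)$ rounds. This holds even if every item has one source and all disks but one have $c_v=1$.*

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that, unless P = NP, no polynomial time algorithm guarantees $(1+\epsilon_0)OPT+o(OPT)$ rounds when every $c_v=1$.*

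For systems with every $c_v=1$, the exact ratio between $1+\epsilon_0$ and 2 remains open.

### 1.2 Related Work

Hall et al. [5] studied migration with prescribed transfers and $c_v=1$. Without space limits or intermediate disks, this is edge coloring of a multigraph, for which Sanders and Steurer [14] and Scheide [15] gave asymptotically optimal algorithms. Jing [6] has since given an algorithm within one color of optimal, which we do not need. Kari [7] extended the method of [14] to arbitrary $c_v$.

Khuller, Kim and Wan [9] introduced migration with cloning for $c_v=1$. They proved NP-hardness and gave a 9.5-approximation. Khuller, Kim and Malekian [8] improved the ratio to $6.5+o(1)$. Theorem 1 lowers it to $2+o(1)$ as $OPT$ grows, although we claim no improvement for small $OPT$. We know of no earlier guarantee for cloning with arbitrary $c_v$, and of no earlier asymptotic hardness result.

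Several ingredients come from earlier work. Serving a few representative destinations first is an idea of [9]. Splitting a disk into $c_v$ copies appears in [7]. Lemma 7 is a weak form of a theorem of Király, Lau and Singh [10]. The rounding by unit intervals in Lemma 12 follows Shmoys and Tardos [16], and the offsets in Section 2.5 are a deterministic version of the delays of Leighton, Maggs and Rao [11].

### 1.3 Problem Definition

We are given a set $V$ of disks with positive integers $c_v$, and a set of items. Item $i$ has disjoint nonempty sets $S_i,D_i\subseteq V$ of *sources* and *destinations*. Initially it is held exactly by the disks of $S_i$.

A *transfer* copies item $i$ from a disk that holds it at the start of the round to a disk in $D_i$. In each round, disk $v$ takes part in at most $c_v$ transfers, counting both sending and receiving. Disks keep their copies until the migration ends, and there are no space limits. The least number of rounds after which every disk in every $D_i$ holds $i$ is denoted by $OPT$.

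We may assume that in an optimal schedule each destination receives each of its items exactly once. With $M=\sum_i|D_i|$, we have $OPT\le M$ and may assume $c_v\le M$. If our algorithm plans a transfer to a disk that already holds the item, that transfer is skipped.

Give disk $v$ a set of $c_v$ *ports*. The transfers of a round then form a matching on the ports.

#### 1.3.1 Lower Bounds

We use two linear programs with a positive integer parameter $T$. The first measures the work placed on the disks. The second measures how quickly copies can multiply.

**The load program.** For a nonnegative vector $z$ indexed by pairs of ports, define its *load* by
$$\|z\|=\max\left\{\max_p z(\delta(p)),\ \max_{|U|\ge3\text{ odd}}\frac{2z(E(U))}{|U|-1}\right\}.$$
Here $\delta(p)$ is the set of pairs containing port $p$, and $E(U)$ is the set of pairs inside $U$. The load $\|H\|$ of a multigraph is the load of its multiplicity vector. A union of $T$ matchings has load at most $T$.

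For item $i$, let $G_i$ be a multigraph with one vertex for each disk of $D_i$ and one vertex representing all of $S_i$. It has an edge for each pair of ports on distinct disks of $S_i\cup D_i$ that are not both sources. A spanning tree of $G_i$ corresponds to a forest on $S_i\cup D_i$ with exactly one source in each component.

The load program asks for a point in the spanning tree polytope of each $G_i$ such that the sum $z$ of these points satisfies $\|z\|\le T$. It can be solved in polynomial time by the ellipsoid method [3], using the odd-set separation algorithm of [13].

**The growth program.** There are four kinds of nonnegative variables, with the following intended meanings.

- For $v\in S_i\cup D_i$, $a_{iv}$ is the number of transfers of $i$ that involve $v$.
- For $s\in S_i$ and $1\le t\le T$, $f_{ist}$ indicates that the first copy of $i$ is sent by $s$ in round $t$.
- For $0\le k\le T-1$, $n_{ik}$ is an upper bound on the number of destinations holding $i$ at the end of the $k$-th round after its first transfer.
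- For $v\in D_i$ and $0\le k\le T-2$, $y_{ivk}$ is the number of copies of $i$ that $v$ sends in the following round.

The constraints are

$$\sum_i a_{iv}\le Tc_v\quad(v\in V),\qquad a_{iv}\ge1\quad(v\in D_i),\tag{1}$$

$$\sum_{s,t}f_{ist}=1,\qquad \sum_i f_{ist}\le c_s,\tag{2}$$

$$n_{i0}=\sum_{s\in S_i}a_{is},\qquad n_{i,k+1}=n_{ik}+\sum_{v\in D_i}y_{ivk},\tag{3}$$

$$y_{ivk}\le a_{iv},\qquad \sum_{v\in D_i}\frac{y_{ivk}}{c_v}\le n_{ik},\tag{4}$$

$$n_{i,T-t}\ \ge\ |D_i|\sum_{s\in S_i}\sum_{t'\ge t}f_{ist'}\qquad(1\le t\le T).\tag{5}$$

**Lemma 4.** *Both programs are feasible for $T=OPT$.*

*Proof.* In an optimal schedule, the transfers of $i$ form a spanning tree of $G_i$, and all transfers together form $T$ matchings on the ports. This solves the load program.

For the growth program, let $t_i$ be the first round in which $i$ is transferred. Set $f_{ist_i}=1$ for one source $s$ that sends it in that round, and set the other $f_{ist}$ to zero. Give $a_{iv}$ its intended value. Let $y_{ivk}$ count the copies of $i$ sent by $v$ in round $t_i+k+1$, and define $n_{ik}$ by (3).

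Constraints (1) and (2) hold. Since $n_{i0}$ counts all copies ever sent by sources, at most $n_{ik}$ destinations hold $i$ after round $t_i+k$. Only these destinations can send it in the next round, and each sends at most $c_v$ copies. This gives (4). For $t\le t_i$ we have $n_{i,T-t}\ge n_{i,T-t_i}\ge|D_i|$. For $t>t_i$ the right side of (5) is zero. ∎

Throughout Section 2, $T$ is the least positive integer for which both programs are feasible, and we fix a solution of each. Thus $T\le OPT$, and we can find $T$ by trying $1,\dots,M$.

## 2 Algorithm for Arbitrary Transfer Constraints

### 2.1 Outline of the Algorithm

We round the load program to a forest for each item and cut the forests into small trees called *pieces*. In every piece without a source we choose one disk as its *seed* (Section 2.3). The schedule then has two phases, each of length $T+o(T)$.

1. **Phase 1** brings each item to its seeds, using the growth program (Section 2.4).
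2. **Phase 2** distributes the items inside the pieces, using edge coloring (Section 2.5).

Phase 1 is the harder one. Releasing all items from their sources may take $T$ rounds, and so may multiplying a single item, so these activities must overlap. Moreover, we cannot afford to lose a constant factor in the number of copies in every round of multiplication.

### 2.2 Preliminaries

We use integrality of network flows and two published results.

**Edge coloring** [14, 15]. A loopless multigraph $H$ can be properly edge colored in polynomial time with $\|H\|+O(\sqrt{\|H\|})$ colors.

**Assignment rounding** [12, 16]. Suppose that jobs of given sizes are assigned fractionally to machines. In polynomial time one can find an integral assignment within the support of the fractional one, such that the total size on each machine increases by at most the size of the largest job in that machine's support.

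**Lemma 5.** *Let $k$ be a positive integer. Consider a set of transfers whose senders already hold the relevant items. If each disk $v$ is in at most $kc_v$ of them, they can be performed in $2k$ rounds.*

*Proof.* Distribute the transfers over the ports so that every port has degree at most $k$, and color the edges greedily. ∎

**Lemma 6.** *Let $\|z\|\le L$. Suppose that each degree and each edge multiplicity of a multigraph $H$ exceeds the corresponding value for $z$ by at most $\beta$. Then $\|H\|\le L+2\beta+\sqrt{2\beta L}$.*

*Proof.* The degrees are at most $L+\beta$. Let $U$ have odd size $u\ge3$. The multiplicities show that $2|E_H(U)|/(u-1)$ is at most $L+\beta u$. The degrees show that it is at most
$$(L+\beta)\frac{u}{u-1}\le L+\frac{2L}{u}+2\beta.$$
Finally, $\min\{\beta u,2L/u\}\le\sqrt{2\beta L}$. ∎

**Lemma 7.** *Let $x$ be a rational point in the base polytope of a matroid. Let $\mathcal A$ be a family of sets such that each element lies in at most $k$ of them. In polynomial time we can find a base $Y$ with $|Y\cap A|\le x(A)+2k$ for all $A\in\mathcal A$.*

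*Proof.* Intersect the base polytope with the constraints $y(A)\le x(A)$. Take a vertex $y$ and permanently fix its integral coordinates. Suppose that $N>0$ coordinates are fractional.

By the standard uncrossing argument, the tight rank constraints are spanned by those of a chain of sets starting at $\emptyset$. Each difference of consecutive sets has integral $y$-value, so it contains either no fractional coordinate or at least two. The rank constraints therefore have rank at most $N/2$ on the fractional coordinates.

Hence at least $N/2$ constraints from $\mathcal A$ are still present, and one of them contains at most $2k$ fractional coordinates. Delete this constraint and repeat. Whatever values those coordinates later take, the deleted constraint is violated by at most $2k$. ∎

### 2.3 Pieces and Seeds

Apply Lemma 7 to the solution of the load program, in the direct sum of the graphic matroids of the $G_i$. Take one set for each port and one for each pair of ports, so that $k=3$. We obtain a forest for each item. By Lemma 6, the multigraph $H$ formed on the ports by all these forests satisfies
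$$\|H\|\le T':=T+12+\sqrt{12T}.\tag{6}$$

Fix an integer $q$ with $1\le q\le\sqrt T$, and let $\eta=\lceil T/q\rceil$.

**Lemma 8.** *We can partition the edges of each forest into subtrees, called pieces, with at most $2q$ edges each. We can also choose a seed in each piece that has no source, so that disk $v$ is the seed of at most $\eta c_v$ pieces.*

*Proof.* Root each component at its source. While it has at least $q$ edges, take a lowest vertex with at least $q$ edges below it. Each branch below this vertex has at most $q$ edges. Collect whole branches until their total is between $q$ and $2q$, and remove them as a piece. The edges left at the end, if any, form a piece containing the source.

A piece without a source has at least $q$ edges. Spread one unit evenly over the lower endpoints of these edges. For each item it requests, a disk is the lower endpoint of exactly one edge. By (1), disk $v$ requests at most $Tc_v$ items, so it receives at most $Tc_v/q$ units. Flow integrality gives the seeds. ∎

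Let $Q_i\subseteq D_i$ be the set of seeds of item $i$. Each disk $v$ lies in at most $\eta c_v$ of these sets.

### 2.4 Phase 1: Reaching the Seeds

**Theorem 9.** *Every item $i$ can be delivered to all of $Q_i$ within a total of $T+O((\eta+\sqrt T)\log T)$ rounds.*

In this section we ignore items with $Q_i=\emptyset$. From the growth program we extract a *deadline* for the first copy of each item, a *head* that receives this copy, and *crews* of disks that multiply it.

#### 2.4.1 Deadlines, Heads and Crews

The deadline $\tau_i$ is the largest $t\le T$ with $\sum_s\sum_{t'\ge t}f_{ist'}\ge 1/(T+1)$.

**Lemma 10.** *We can assign each item to a port of one of its sources so that, for every $1\le t\le T$, each port gets at most $t+1$ items with deadline at most $t$. We can also find integers $b_{is}\ge0$, for $s\in S_i$, such that*
$$\sum_s b_{is}=\lfloor n_{i0}/T\rfloor,\qquad \sum_i b_{is}\le c_s.$$

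*Proof.* The values $f_{ist}$ with $t\le\tau_i$ sum to at least $T/(T+1)$. Scale them to sum to 1, and divide the share of each source evenly among its ports. By (2), the items with deadline at most $t$ place at most $(1+1/T)t\le t+1$ on any port.

These constraints describe a flow. For each port, take a path through nodes $1,\dots,T$ to a common sink, with capacity $t+1$ on the arc leaving node $t$. Item $i$ may enter the path of any of its source ports at node $\tau_i$. An integral flow gives the assignment.

The numbers $a_{is}/T$ sum to $n_{i0}/T$ for item $i$, and to at most $c_s$ for source $s$. Flow integrality gives the $b_{is}$. ∎

For $v\in D_i$, put
$$\xi_{iv}=\frac{a_{iv}}{T^2c_v}.$$
By (1), we have $\sum_i\xi_{iv}\le1/T$ for each disk $v$.

For each item $i$, give the disks of $D_i$ consecutive intervals of the real line, starting at 0 and in nonincreasing order of $c_v$. The interval of $v$ has length $\xi_{iv}$. Let $\phi_i$ equal $c_v$ on the interval of $v$ and zero beyond the last interval. Define
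$$\Phi_i(x)=\int_0^x\phi_i,\qquad w_i=\Phi_i(1),\qquad J_i=\Big\lfloor\sum_{v\in D_i}\xi_{iv}\Big\rfloor,\qquad \nu_{ik}=\frac{n_{ik}}{T^2}.$$

Because of the ordering, $\Phi_i(x)$ is the maximum of $\sum_v c_v\theta_v$ subject to $0\le\theta_v\le\xi_{iv}$ and $\sum_v\theta_v\le x$. Taking $\theta_v=y_{ivk}/(T^2c_v)$ and using (3) and (4), we get
$$\nu_{i,k+1}\le\nu_{ik}+\Phi_i(\nu_{ik}).\tag{7}$$
Constraints (5) and (1), respectively, give
$$\nu_{i,T-\tau_i}\ge\frac{|D_i|}{T^2(T+1)},\qquad \Phi_i(J_i+1)=\sum_{v\in D_i}\frac{a_{iv}}{T^2}\ge\frac{|D_i|}{T^2}.\tag{8}$$

Call item $i$ *large* if $w_i\ge1$, and *small* otherwise. Since every $c_v\ge1$, a small item has $J_i=0$. By (8), it then has $|D_i|<T^2$. The head of a small item is any disk of $Q_i$.

**Lemma 11.** *We can choose a head in $D_i$ for each large item $i$ so that, for every disk $v$, the values $w_i$ of the large items with head $v$ sum to at most $4c_v$.*

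*Proof.* Let $o_{iv}\le\xi_{iv}$ be the length of the part of the interval of $v$ that lies in $[0,1]$. Then $w_i=\sum_v o_{iv}c_v$. Disks with $c_v<w_i/2$ contribute at most $w_i/2$ to this sum, so the other disks contribute some $w_i'\ge w_i/2$.

Regard $i$ as a job of size $w_i$. Assign the fraction $o_{iv}c_v/w_i'$ of it to each $v\in D_i$ with $c_v\ge w_i/2$. The total size on $v$ is at most $2c_v\sum_i\xi_{iv}\le2c_v$, and every job in its support has size at most $2c_v$. Apply assignment rounding. ∎

In particular, disk $v$ is the head of at most $\eta'c_v$ items, where $\eta'=\eta+4$.

**Lemma 12.** *For each large item $i$ we can choose $T$ crews, each a sequence of $J_i$ distinct disks of $D_i$, with the following properties.*

*(a) No disk belongs to two crews, whether of the same item or of different items.*

*(b) For $0\le m\le J_i$, the transfer constraints of the first $m$ members of any crew of $i$ sum to at least $\Phi_i(m+1)-w_i$.*

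*Proof.* Form a bipartite graph between the disks and the triples $(i,j,l)$, where $i$ is large, $1\le j\le T$ and $1\le l\le J_i$. The weight between $(i,j,l)$ and $v\in D_i$ is the length of the part of the interval of $v$, for item $i$, that lies in $[l-1,l]$.

Each triple has total weight 1. Each disk has total weight at most $T\sum_i\xi_{iv}\le1$. Hence some matching of positive-weight edges covers all triples. Let the disk matched to $(i,j,l)$ be member $l$ of crew $j$ of item $i$. This gives (a).

Since $\phi_i$ is nonincreasing, member $l$ has transfer constraint at least $\Phi_i(l+1)-\Phi_i(l)$. Summing over $l\le m$ gives (b). ∎

#### 2.4.2 Algorithm

Put $\lambda=\lceil\sqrt T\rceil$ and $\Lambda=5\eta'+2\lambda+1$. The schedule consists of *epochs* of $\lambda$ *main rounds*, with a *break* after each epoch. Main rounds are numbered consecutively, ignoring the breaks. Let
$$e_i=\lceil(\tau_i+\Lambda)/\lambda\rceil.$$

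For a large item $i$, the $T-\tau_i$ main rounds following epoch $e_i$ are its *growth rounds*. The disks of its $j$-th crew are *reserved* during those growth rounds that lie in epoch $e_i+j$. By Lemma 12(a), every disk is reserved in at most $\lambda$ main rounds. These rounds are known before any transfer is scheduled.

**Step 1 (first copies).** Send each item $i$ from its assigned source port to its head. Do this in a main round numbered at most $\tau_i+\Lambda$ in which neither disk is reserved. Lemma 13 shows how.

**Step 2 (launch).** For a large item $i$, let $u_i=\lfloor w_i\rfloor+\lfloor n_{i0}/T\rfloor$. In the break after epoch $e_i$, deliver $i$ to the first $\min\{J_i,u_i\}$ members of its first crew. The head sends at most $\lfloor w_i\rfloor$ of these copies, and source $s$ sends at most $b_{is}$.

We keep track of an *informed prefix* of the current crew, all of whose members hold $i$. In the same break, double this prefix $\lceil\log_2 3T\rceil$ times, stopping if it becomes the whole crew. Each doubling takes one round.

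**Step 3 (growth).** In each growth round of $i$, every member $v$ of the informed prefix sends $c_v$ copies to the next members of the crew, as long as any remain.

If growth continues into another epoch, use one round of the break to pass the item to the next crew. Each member of the informed prefix sends it to the member in the same position of that crew. The length of the prefix is unchanged.

**Step 4 (delivery).** Once Steps 1–3 are complete for all items, send each large item $i$ to distinct disks of $Q_i$, as long as any remain. Its head sends $\lfloor w_i\rfloor$ copies, and each member $v$ of its final informed prefix sends $c_v$ copies.

Then, for all items together, double the number of holders inside $Q_i$ repeatedly until all of $Q_i$ holds $i$.

#### 2.4.3 Analysis

**Lemma 13.** *Step 1 can be carried out.*

*Proof.* Distribute the first copies over the ports of the heads so that each port receives at most $\eta'$. Any $N$ ports then span at most $\eta'N$ transfers. By repeatedly removing a port of minimum degree and placing it last, we order the ports so that each has at most $2\eta'$ transfers with earlier ports.

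Process the ports in this order. At port $p$, first handle its unscheduled incoming transfers, and then its unscheduled outgoing transfers by nondecreasing deadline. Give each transfer the earliest main round in which both ports are unused and neither disk is reserved.

Consider the moment when the transfer of item $i$ between $p$ and a later port $p'$ is handled. The unavailable rounds are:

- at most $2\eta'$ rounds used at $p'$, since all its scheduled transfers involve earlier ports;
- at most $2\eta'$ rounds used by $p$ with earlier ports;
- at most $\eta'$ rounds used by other incoming transfers of $p$;
- at most $\tau_i$ rounds used by outgoing transfers handled so far at $p$, by Lemma 10;
- at most $2\lambda$ reserved rounds.

The transfer therefore gets a round numbered at most $\tau_i+5\eta'+2\lambda+1=\tau_i+\Lambda$. ∎

Thus the head holds $i$ when the launch begins. By Lemma 12(b), a crew may fall short of the fractional solution by $w_i$ copies in each round. The next lemma shows that the launch pays for all these shortfalls in advance.

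**Lemma 14.** *Let $i$ be large, and let $m_k$ be the length of its informed prefix after $k$ growth rounds, where $0\le k\le T-\tau_i$. Then*
$$m_k=J_i\qquad\text{or}\qquad m_k\ge\nu_{ik}+(T-k)w_i.$$

*Proof.* Since $w_i\ge1$, we have $u_i\ge w_i/2$ and $u_i\ge n_{i0}/T\ge\nu_{i0}$. After the launch, either $m_0=J_i$ or
$$m_0\ge3Tu_i\ge\nu_{i0}+Tw_i.$$

Assume the claim for $k$, and suppose $m_{k+1}<J_i$. Then $m_k<J_i$, and every member of the prefix used its full capacity in round $k+1$ of growth. By Lemma 12(b), the induction hypothesis, the monotonicity of $\Phi_i$, and (7),
$$\begin{aligned}
m_{k+1}&\ge m_k+\Phi_i(m_k+1)-w_i\\
&\ge\nu_{ik}+\Phi_i(\nu_{ik})+(T-k-1)w_i\\
&\ge\nu_{i,k+1}+(T-k-1)w_i.
\end{aligned}$$
This completes the induction. ∎

*Proof of Theorem 9.* Growth uses only reserved disks, crews are disjoint, and first copies avoid reserved disks. So every main round respects the transfer constraints.

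Item $i$ needs no main round after
$$e_i\lambda+T-\tau_i\le T+\Lambda+\lambda.$$
Hence there are $T+O(\eta+\sqrt T)$ main rounds. Since $\eta\le T$, there are $O(\sqrt T)$ breaks.

In the initial deliveries of all launches in one break, disk $v$ takes part in at most $4c_v$ transfers as a head, $c_v$ as a source, and one as a crew member. These take $O(1)$ rounds by Lemma 5. The doublings and the changes of crew run in parallel for all items, because crews are disjoint. Thus each break takes $O(\log T)$ rounds.

In the first part of Step 4, disk $v$ takes part in at most $(5+\eta)c_v$ transfers, so this part takes $O(\eta)$ rounds. We claim that afterwards at least a fraction $1/(T^2(T+1))$ of each $Q_i$ holds $i$. There are three cases.

- If $i$ is small, its head lies in $Q_i$, and $|Q_i|\le|D_i|<T^2$.
- If $i$ is large and its final prefix is the whole crew, let $C$ be the sum of the transfer constraints of that crew. By Lemma 12(b) and (8), the number of copies available is
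$$\lfloor w_i\rfloor+C\ge\frac{w_i+C}{2}\ge\frac{|D_i|}{2T^2}.$$
This includes the case $J_i=0$.
- Otherwise, Lemma 14 and (8) show that the prefix has at least $|D_i|/(T^2(T+1))$ members. Each can send at least one copy.

Since $|Q_i|\le|D_i|$, the claim follows. So $O(\log T)$ doublings complete Step 4. In one doubling, each disk of $Q_i$ takes part in at most one transfer of $i$. By Lemma 5, a doubling takes at most $2\eta$ rounds. Adding these bounds proves the theorem. ∎

### 2.5 Phase 2: Coloring the Pieces

**Theorem 15.** *Once every seed holds its item, the migration can be completed in $T+O((qT)^{2/3})$ rounds.*

*Proof.* Root each piece at its source or seed, and direct its edges away from the root. This may reverse edges of the original forest. Bound (6) is unaffected, because sending and receiving use the same ports.

Number the edges of each piece $1,2,\dots$ so that the edge entering a vertex precedes the edges leaving it. Let $B=\lceil(qT)^{1/3}\rceil$, and note that $B\ge q$. We give each piece an *offset* $b\in\{0,\dots,B-1\}$ and place its $j$-th edge in *slot* $b+j$. There are at most $B+2q$ slots. If the slots are executed in order, every sender holds its item in time, and every destination is served.

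To choose the offsets, consider the partition matroid whose bases select one pair (piece, offset) for each piece. Give every pair the value $1/B$. For each slot and port, form the set of pairs that place an edge at that port in that slot. Form a similar set for each slot and pair of ports.

Each element lies in at most $6q$ of these sets. An element places at most one edge in any slot, so the sets count degrees and multiplicities exactly. An edge of $H$ falls in a given slot for at most one offset. Therefore the fractional value of each set is at most $1/B$ times the corresponding degree or multiplicity in $H$.

Apply Lemma 7, and put $L=T'/B$. By Lemma 6 with $\beta=12q$, the multigraph of each slot has load at most $L+O(q+\sqrt{qL})$. Edge coloring executes it in $L+O(q+\sqrt{qL})$ rounds. The total is at most
$$(B+2q)\big(L+O(q+\sqrt{qL})\big)=T'+O\!\left(\frac{qT}{B}+Bq+\sqrt{qTB}\right)=T+O((qT)^{2/3}).$$
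This proves the theorem. ∎

### 2.6 The Approximation Guarantee

*Proof of Theorem 1.* Take $q=\lfloor T^{1/5}\rfloor$, so that $\eta=O(T^{4/5})$. By Theorems 9 and 15, the two phases together use $2T+O(T^{4/5}\log T)$ rounds, and $T\le OPT$. Every step is deterministic. The running time is polynomial because $T\le M$ and there are at most $M|V|$ ports.

Now suppose that every $|D_i|\le R$. If $R\le\sqrt T$, take $q=R$ and use the components of the forests as pieces. Each contains a source, so Phase 1 is unnecessary, and Theorem 15 gives $T+O((RT)^{2/3})$ rounds. If $R>\sqrt T$, the first schedule already has length $O(T)=O((RT)^{2/3})$. ∎

## 3 Best Possible Approximation unless P = NP

### 3.1 Systems with One Fast Disk

We use the theorem of Guruswami and Lee [4] on $Qk$-uniform hypergraphs with nearly balanced rainbow colorings, in the case $Q=k$.

**Theorem 16** [4]. *For every integer $k\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for a $k^2$-uniform hypergraph.*

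- *Yes: the vertices can be colored with $k$ colors so that every hyperedge contains at least $k-1$ vertices of each color.*
- *No: every set containing at least a fraction $\delta$ of the vertices contains a hyperedge.*

*Proof of Theorem 2.* Put $r=k^2$, and take a hypergraph from Theorem 16 with $\delta=1/r$. Create an item $(x,j)$ for each vertex $x$ and each $j\in\{1,\dots,r\}$. The disks are as follows.

- For each vertex $x$, a disk $s_x$ is the only source of $(x,1),\dots,(x,r)$.
- For each hyperedge $e$ and each $j$, a disk $d_{e,j}$ requests the $r$ items $(x,j)$ with $x\in e$.
- One *hub* requests every item.

The transfer constraint of the hub is the number of disks. All other constraints are 1. Clearly $OPT\ge r$.

*Yes case.* Let $\chi$ be the coloring. Give item $(x,j)$ the class $\chi(x)+j$ modulo $k$, written as a number in $\{1,\dots,k\}$. Each source holds exactly $k$ items of each class, and each $d_{e,j}$ requests at least $k-1$ items of each class.

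Divide time into blocks of $k$ rounds. In block $a\le k$, every source sends its items of class $a$ to the hub. In block $a+1$, the hub sends each $d_{e,j}$ exactly $k-1$ of its items of class $a$. After block $k+1$, each $d_{e,j}$ lacks $k$ items, and the hub supplies them in one more block. Hence $OPT\le k^2+2k$.

*No case.* Consider any schedule. Disk $s_x$ is the only source of $r$ items and sends at most one per round. So some item $(x,j(x))$ is not transferred before round $r$.

For some $j$, at least a fraction $1/r$ of the vertices have $j(x)=j$. These vertices contain a hyperedge $e$. Disk $d_{e,j}$ must receive all its $r$ items in round $r$ or later, one at a time. Hence $OPT\ge2k^2-1$.

For a sufficiently large constant $k$, an algorithm with guarantee $(2-\epsilon)OPT+o(OPT)$ uses fewer than $2k^2-1$ rounds in the yes case. It therefore distinguishes the two cases. ∎

### 3.2 Systems where $c_v=1$

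We use the gap version of the hardness of independent set in cubic graphs [1, 2]. There is a constant $0<\gamma<1$ for which the following is NP-hard. Given a cubic graph $G$ on $n$ vertices and an integer $\ell\le n/2$, distinguish independence number at least $\ell$ from independence number at most $\ell-\gamma n$.

*Proof of Theorem 3.* Fix a constant integer $g>\max\{16,4/\gamma\}$, and put
$$W=\lceil12/\gamma\rceil(g+16),\qquad L=g+W+16,\qquad T=g+W+L.$$
Let $G'$ consist of $g$ disjoint copies of $G$. Create a *vertex item* $(x,j)$ for the copy of vertex $x$ in the $j$-th copy of $G$. All disks have transfer constraint 1, and they are as follows.

- There are $n-\ell$ *servers*, each holding every vertex item.
- Each edge of $G'$ has a *relay*, which requests the items of its two ends.
- Each incident vertex–edge pair $(x,e)$ of $G$ has $W$ *sinks*, each requesting $(x,1),\dots,(x,g)$.
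- Each sink also requests $T-g$ filler items of its own from a private source.
- Each server is the only source of $W$ *urgent* items, each of which has $2^L$ private destinations.

Since $g$ is constant, the instance has polynomial size. Every sink requests $T$ items, so $OPT\ge T$.

*Yes case.* Let $X$ be an independent set of size $\ell$. By Hall's theorem, we can choose distinct edges $e(x)$ incident with the vertices $x$ of $G$.

The items of any set of at most $n-\ell$ vertices can be brought to all their relays in $g+8$ rounds. In round $j\le g$, distinct servers send the items $(x,j)$ to the relays of the edges $e(x)$ in copy $j$. Each of these relays then passes its item to the two other relays that request it. A relay is in at most four of the latter transfers, so eight rounds suffice by Lemma 5.

Do this first for the complement of $X$. For each edge $e$ of $G$, choose an end $x\notin X$. During the next $W$ rounds, the $g$ relays of $e$ serve the $W$ sinks of $(x,e)$ in different cyclic shifts of one order. This is possible because $g\le W$.

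Next bring the items of $X$ to their relays, and use $W$ more rounds to serve the sinks at the other end of each edge. The total is $2(g+8+W)=T$ rounds.

The servers release their urgent items in rounds $g+1,\dots,g+W$. Each urgent item then reaches all its destinations in $L$ rounds of doubling. The sinks receive their filler items whenever they are idle. Hence $OPT=T$.

*No case.* Suppose a schedule has $T+d$ rounds, where $0\le d\le\gamma g/8$. Call its last $L$ rounds *late*.

Every urgent item must leave its server before the late rounds. Otherwise at most $2^L$ disks, including the server, would hold it at the end. So before the late rounds each server sends at most $g+d$ vertex items. Let $Z$ be the set of vertices of $G'$ whose items are transferred only in late rounds. Then
$$|Z|\ge gn-(n-\ell)(g+d)\ge g\ell-nd.$$

The items of $Z$ require $3W|Z|$ transfers to sinks. Let $h$ be the number of edges of $G'$ inside $Z$. Only $3|Z|-h$ relays can hold items of $Z$, and there are at most $n$ servers. Each of these disks sends at most $L$ copies in the late rounds. Each of the $3Wn$ sinks receives $T$ items, so it sends at most $d$. Therefore
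$$3W|Z|\le(3|Z|-h)L+nL+3Wnd.$$
Using $|Z|\le gn$ and $L\ge W$, we obtain
$$h\le\frac{3gn(g+16)}{W}+n+3nd\le\frac{\gamma gn}{4}+n+3nd.$$

Delete one end of every edge inside $Z$. This leaves an independent set of $G'$ of size at least
$$|Z|-h\ge g\ell-\frac{\gamma gn}{4}-n-4nd>g(\ell-\gamma n),$$
a contradiction. Hence $OPT>T+\gamma g/8$.

Since $T\le4g(\lceil12/\gamma\rceil+1)$, the optima in the two cases differ by a factor of at least $1+2\epsilon_0$, where $\epsilon_0>0$ depends only on $\gamma$. Taking $g$ sufficiently large absorbs any additive $o(OPT)$ term. ∎
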